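# MARGIN THRESHOLDS FOR ELIMINATING VARIABLES FROM THE RANK CONDITION FOR LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy theory of Watson, Billups, Mitchell, and Easterling for linear programs with $m$ complementarity constraints $0\leqq y\perp q+Nx+My\geqq0$ uses a rank condition on $(N,M)$. In each of their four examples of the condition, a substitution $x=Ky$ leaves a P-matrix. This paper studies how many of the variables $x$ must survive a linear substitution that preserves the condition, when the condition holds with a margin $\tau\geqq1$. For fixed corank $r=m-\operatorname{rank}N\geqq3$ and $m\to\infty$, (1) if $\tau=o(m^{(r-2)/(r-1)}/\log m)$, there are open sets of data for which $(1-o(1))m$ variables must survive, and (2) if $\tau/m^{(r-2)/(r-1)}\to\infty$, then $o(m)$ variables always suffice. For unrestricted corank, (3) margin $m$ always permits reduction to a P-matrix, and (4) for $m\geqq4$, margin $\max\{1,(m-3)/8\}$ does not, even when $x$ is a scalar.

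**Key words.** complementarity, cutting, homotopy algorithm, P-matrix, rank condition, sign-real spectral radius

**AMS subject classifications.** 15B48, 52C35, 65K10, 90C33

## 1. Introduction.

Linear programs with linear complementarity constraints (LPCCs) model bilevel programs, inverse problems, and nonconvex quadratic programs [7]. The most tractable constraints $0\leqq y\perp q+Nx+My\geqq0$ are those in which $M$ is a P-matrix. Then $y$ is a single-valued function of $x$ [5], and implicit programming methods apply [9].

Watson, Billups, Mitchell, and Easterling [14] proposed a probability-one homotopy for LPCCs whose analysis requires the Jacobian matrix of the relaxed complementarity constraints to have full row rank. Their matrix hypothesis for this purpose, called (A1), involves $N$ as well as $M$. They list four ways to satisfy it: $N$ has full row rank, or $M$ is a P-matrix, positive definite, or strictly diagonally dominant with positive diagonal. In all four cases $M+NK$ is a P-matrix for some $K$, so the LPCC becomes an implicit program after a linear change of variables. It is natural to ask how nearly this describes all data satisfying (A1), especially when (A1) holds with much room to spare and $N$ has almost full row rank.

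Qualitative questions of this type occur elsewhere. A compact convex set of surjective matrices need not have a common subspace on which all its members are invertible; see Izmailov [8] and Bartl and Fabian [2]. That work concerns general convex sets, whereas the rows in (A1) vary independently over segments. For multidimensional control systems, Ball and ter Horst [1] point out that a similar rank test is in general only necessary for the existence of a static feedback. For square matrices, a quantitative form of the P-property is given by Rump's sign-real spectral radius [12, 13], whose comparison with the Perron root was recently sharpened by Zhang [15] using plank theorems.

The present work gives quantitative answers. Even when $\operatorname{rank}N=m-3$ and (A1) holds with margin $m^{0.49}$, all but a vanishing fraction of the variables $x$ can be indispensable for (A1). With margin $m^{0.51}$, all but a vanishing fraction can be eliminated. The corresponding exponent is determined for every fixed corank at least three, and the margin needed in general to reach a P-matrix is determined up to a constant factor. The upper bounds use the cuttings of Chazelle and Friedman [3] and randomized rounding in the style of [6, 10]. The main lower bound is built on a grid, the familiar extremal configuration for crossing numbers [4].

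Section 2 contains the definitions and a geometric reformulation. Two families of examples are constructed in section 3, and the theorems are proved in section 4. Section 5 gives concrete instances, and section 6 records what remains open.

## 2. Notation.

Write $E^n$ for real $n$-space, $E^{m\times n}$ for the real $m\times n$ matrices, and a superscript $t$ for transposition. Vector inequalities are componentwise. A *pair* $(N,M)$ consists of $N\in E^{m\times n}$ and $M\in E^{m\times m}$, and its *corank* is $m-\operatorname{rank}N$. A P-matrix has all principal minors positive. Equivalently [5], no $\alpha\ne0$ satisfies $\alpha_i(M^t\alpha)_i\leqq0$ for all $i$.

### 2.1. The rank condition.

The hypothesis in [14] is that

$$\text{(A1)}\qquad \operatorname{rank}\big(\Sigma N,\ \ \Sigma M+\Delta\big)=m$$

for all nonnegative diagonal $\Sigma,\Delta$ such that $\Sigma+\Delta$ is invertible.

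To see its role, put $w=q+Nx+My$. At the end of the homotopy, complementarity is expressed by the functions $\psi_i=w_i^5+y_i^5-|w_i-y_i|^5$. Their Jacobian matrix is the matrix in (A1), with $\Sigma_{ii}=\partial\psi_i/\partial w_i$ and $\Delta_{ii}=\partial\psi_i/\partial y_i$. As $(w_i,y_i)$ ranges over the nonzero nonnegative vectors, $(\Sigma_{ii},\Delta_{ii})$ takes exactly the nonzero nonnegative directions. Thus (A1) is necessary and sufficient for full rank, for every $q$, at all points with $w,y\geqq0$ and $w+y>0$.

**Definition 1.** *The pair $(N,M)$ has* margin $\tau\geqq1$ *if*

$$\operatorname{rank}\big((I+D)N,\ \ (I+D)M+I-D\big)=m$$

*for every diagonal $D$ with all $|D_{ii}|\leqq\tau$.*

Scaling rows shows that margin one is (A1), and a larger margin is a stronger hypothesis. By compactness, the pairs with margin $\tau$ form an open set. For $N=0$, margin $\tau$ says that $(M-I)(M+I)^{-1}$ exists and has sign-real spectral radius less than $1/\tau$.

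The substitution $x=Zx'+Ky$ replaces $(N,M)$ by $(NZ,M+NK)$.

**Definition 2.** *The* essential rank *$\nu(N,M)$ of a pair satisfying* (A1) *is the minimum of $\operatorname{rank}NZ$ over all $Z,K$ such that $(NZ,M+NK)$ satisfies* (A1).

Lemma 0 below shows that $(0,M)$ satisfies (A1) exactly when $M$ is a P-matrix. Hence $\nu(N,M)=0$ if and only if some $M+NK$ is a P-matrix.

### 2.2. Subspaces and wedges.

Points of $E^{2m}$ are written $(p,s)$ with $p,s\in E^m$. The coordinates $\alpha=s+p$ and $\beta=s-p$ are also used. For $\tau>0$ define

$$C_\tau=\{(p,s)\mid |p_i|\leqq\tau|s_i|,\ i=1,\dots,m\},$$

$$L(N,M)=\{(p,s)\mid N^t\alpha=0,\ \beta=-M^t\alpha\}.$$

The dimension of $L(N,M)$ is the corank, and $C_1$ is the set where all $\alpha_i\beta_i\geqq0$. Call a subspace *admissible* if it meets $C_1$ only at zero.

**LEMMA 0.** (i) *The pair $(N,M)$ has margin $\tau$ if and only if $L(N,M)\cap C_\tau=\{0\}$.*

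(ii) *Every admissible subspace of dimension $r<m$ equals $L(N,M)$ for some pair with $N\in E^{m\times(m-r)}$ of full column rank.*

(iii) *Under* (A1), *$m-\nu(N,M)$ is the largest dimension of an admissible subspace containing $L(N,M)$.*

*Proof.* A vector $s$ is a left null vector of the matrix in Definition 1 exactly when $(Ds,s)\in L(N,M)$. This gives (i).

An admissible subspace $L'$ contains no nonzero vector with $\alpha=0$. It therefore has the form $\{\alpha\in V,\ \beta=-(M')^t\alpha\}$ for a subspace $V\subset E^m$ and a matrix $M'$. Taking a basis of $V^\perp$ as the columns of $N$ gives (ii).

If $L'\supset L(N,M)$, then $V^\perp\subset\operatorname{range}N$, and $(M'-M)^t$ vanishes on $\ker N^t$. Thus $V^\perp=\operatorname{range}NZ$ and $M'=M+NK$ for some $Z,K$, so $L'=L(NZ,M+NK)$. Conversely, every $L(NZ,M+NK)$ contains $L(N,M)$. Now (iii) follows from (i). ∎

Parametrize an $r$-dimensional subspace by linear forms $p_i(z),s_i(z)$ on $E^r$, and define the open *wedges*

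$$W_i(\tau)=\{z\in E^r\mid |p_i(z)|>\tau|s_i(z)|\}.$$

Margin $\tau$ then means that the wedges $W_i(\tau)$ cover $E^r\setminus\{0\}$. The following result will be used to thin out such a cover. A generalized simplex in $E^j$ is a full-dimensional intersection of at most $j+1$ closed halfspaces.

**CUTTING LEMMA** (see [3], and [11] for weighted collections). *For each $j\geqq1$ there is a constant $a_j$ with the following property. Given $J$ hyperplanes in $E^j$, counted with multiplicity, and $T\geqq1$, the space $E^j$ is a union of at most $a_jT^j$ generalized simplices, the interior of each meeting at most $J/T$ of the hyperplanes.*

## 3. Two families of subspaces.

The statements to be established are that

- (C1) in corank $r\geqq3$, the essential rank can be close to $m$ for margins nearly as large as $m^{(r-2)/(r-1)}/\log m$;
- (C2) in fixed corank $r\geqq2$, margin $\tau\leqq m$ forces essential rank $O((m/\tau)^{r-1})$;
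- (C3) margin $m$ forces essential rank zero;
- (C4) margin about $m/8$ does not, even for $n=1$.

The first family serves for (C1). Fix integers $r\geqq3$ and $h\geqq2$ and a real $\tau\geqq1$. Put $H=h^{r-1}$, and suppose that

$$\text{(S)}\qquad m\geqq H+13(r-1)h\tau\log_2(\tau H).$$

Write $z=(z_0,\dots,z_{r-1})$ and $G=\{0,\dots,h-1\}$. The form

$$\sigma(z)=z_0+\sum_{j=1}^{r-1}h^{j-1}z_j$$

maps the grid $\{1\}\times G^{r-1}$ bijectively onto $\{1,\dots,H\}$. Let $g^i$ be the grid point with $\sigma(g^i)=i$. For the *grid indices* $i=1,\dots,H$ define

$$p_i(z)=z_0,\qquad s_i(z)=6\big(\sigma(z)-iz_0\big).$$

The remaining $m-H$ indices are *frame indices*. Put

$$\eta=\frac1{6\tau H},\qquad\theta=1+\frac1{2\tau},\qquad\ell=\lfloor\log_\theta(\tau h/\eta)\rfloor.$$

For each $j=1,\dots,r-1$, one frame index carries the forms

$$\text{(F1)}\qquad p(z)=z_j,\qquad s(z)=hz_0.$$

For each such $j$, and each number $b=g\pm\eta\theta^l\notin G$ with $g\in G$ and $l\in\{0,\dots,\ell\}$, one frame index carries

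$$\text{(F2)}\qquad p(z)=\operatorname{dist}(b,G)\,z_0,\qquad s(z)=2(z_j-bz_0).$$

Any unused indices carry copies of (F1). Let $L_G$ be the image of $z\mapsto(p(z),s(z))$. Its relevant properties are as follows.

(O1) There are enough frame indices. Let $\Lambda=\log_2(\tau H)\geqq2$. Since $\theta^{2\tau}\geqq2$ and $2h\leqq H$,

$$\ell\leqq2\tau\log_2(3\tau^2H^2)\leqq\tau(3.2+4\Lambda).$$

The number of frame indices required is therefore at most

$$(r-1)\big(1+2h(\ell+1)\big)\leqq(r-1)h\tau(9+8\Lambda)\leqq13(r-1)h\tau\Lambda.$$

(O2) The wedges $W_i(\tau)$ cover $E^r\setminus\{0\}$. Let $z\ne0$. If $|z_j|>\tau h|z_0|$ for some $j\geqq1$, a wedge of type (F1) contains $z$. Otherwise scale $z$ so that $z_0=1$, and note that $\delta_j=\operatorname{dist}(z_j,G)\leqq\tau h$ for all $j\geqq1$.

Suppose some $\delta_j>\eta$. Choose $l\in\{0,\dots,\ell\}$ with $\eta\theta^l\leqq\delta_j<\eta\theta^{l+1}$. Starting at a point of $G$ nearest to $z_j$, move a distance $\eta\theta^l$ toward $z_j$ to obtain $b$. Then

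$$2\tau|z_j-b|<\eta\theta^l=\operatorname{dist}(b,G),$$

so a wedge of type (F2) contains $z$. If instead all $\delta_j\leqq\eta$, the nearest grid point $g^i$ satisfies $|\sigma(z)-i|<\eta H$. Then $\tau|s_i(z)|<1=p_i(z)$.

It follows that $\dim L_G=r$ and $L_G\cap C_\tau=\{0\}$.

(O3) For each grid index $i$, the vector $\omega^i=(p(g^i),s(g^i))\in L_G$ satisfies

$$\text{(W)}\qquad
\begin{aligned}
&p_i=1,\quad |s_i|<1,\\
&|s_k|>|p_k|+4&&\text{for all grid indices }k\ne i,\\
&|s_k|>|p_k|&&\text{for all frame indices }k.
\end{aligned}$$

The second family serves for (C4) and is described in the coordinates $(\alpha,\beta)$. For $R>1$ let

$$\Gamma_R=\{(\alpha,\beta)\mid\alpha_i=\rho_i\beta_i\text{ for some }\rho_i\in[1/R,R],\text{ for all }i\}.$$

This is the cone $C_{(R-1)/(R+1)}$. Let $L_0\subset E^8$ be the three-dimensional subspace given by

$$\begin{aligned}
(\alpha_1,\beta_1)&=(z_3-z_2,\ z_3-z_1),&
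(\alpha_2,\beta_2)&=(z_3-z_1-2z_2,\ z_3-2z_1-z_2),\\
(\alpha_3,\beta_3)&=(z_1,\ -z_2),&
(\alpha_4,\beta_4)&=(z_3,\ 2z_1+2z_2-z_3).
\end{aligned}$$

Given $m\geqq4$, choose integers $m_1,\dots,m_4\geqq\lfloor m/4\rfloor$ with sum $m$. Replace each $(\alpha_i,\beta_i)$ by the chain

$$(\xi_{i0},\xi_{i1}),\ (\xi_{i1},\xi_{i2}),\ \dots,\ (\xi_{i,m_i-1},\xi_{i,m_i}),$$

where $\xi_{i0}=\alpha_i$, $\xi_{i,m_i}=\beta_i$, and the intermediate entries are free. This defines a subspace $L_1\subset E^{2m}$ of dimension $3+(m-4)=m-1$.

(O4) $L_0\cap\Gamma_R=\{0\}$ for every $R$. For a vector in the intersection, index 3 gives $z_1=z_2=0$ or $z_1z_2<0$. In the first case index 4 gives $z_3=0$.

In the second case index 4 places $z_3$ in the closed interval between $0$ and $2(z_1+z_2)$. Hence $z_3$ or $z_3-z_1-z_2$ lies in the closed interval between $0$ and $z_1+z_2$, and so lies strictly between $z_1$ and $z_2$. Then $\alpha_1\beta_1<0$ or $\alpha_2\beta_2<0$, a contradiction.

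(O5) $L_1\cap\Gamma_R=\{0\}$ for every $R$. Multiplying the ratios along each chain puts the vector of endpoints in $L_0\cap\Gamma_{R^m}$, so the endpoints vanish. Each $\xi_{i,j-1}$ is a multiple of $\xi_{ij}$, so all entries vanish.

(O6) Each row of the following table gives a vector of $L_0$ and a linear form vanishing on $L_0$.

| $z$ | $(\alpha_1,\beta_1)$ | $(\alpha_2,\beta_2)$ | $(\alpha_3,\beta_3)$ | $(\alpha_4,\beta_4)$ | form |
|---|---|---|---|---|---|
| $(0,1,0)$ | $(-1,0)$ | $(-2,-1)$ | $(0,-1)$ | $(0,2)$ | $\alpha_4-\beta_1-\alpha_3$ |
| $(0,1,1)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ | $(1,1)$ | $\alpha_1-\beta_2-2\alpha_3$ |
| $(0,1,2)$ | $(1,2)$ | $(0,1)$ | $(0,-1)$ | $(2,0)$ | $\alpha_2+\beta_4-\alpha_3$ |
| $(1,0,0)$ | $(0,-1)$ | $(-1,-2)$ | $(1,0)$ | $(0,2)$ | $\alpha_4-\alpha_1+\beta_3$ |
| $(1,0,1)$ | $(1,0)$ | $(0,-1)$ | $(1,0)$ | $(1,1)$ | $\beta_1-\alpha_2+2\beta_3$ |
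| $(1,0,2)$ | $(2,1)$ | $(1,0)$ | $(1,0)$ | $(2,0)$ | $\beta_2+\beta_4+\beta_3$ |

In each row the form involves exactly the three zero coordinates. Each coefficient has the sign of the other coordinate with the same index, and at the one remaining index the two coordinates have equal signs. Moreover, each form involves one of $\alpha_3,\beta_3$ together with the two ends of one edge of the hexagon

$$\alpha_4,\ \beta_1,\ \alpha_2,\ \beta_4,\ \beta_2,\ \alpha_1,$$

and all six edges occur.

## 4. Threshold theorems.

The grid family has few frame indices and many grid indices. The first lemma shows that the frame coordinates determine every vector in any admissible extension.

**LEMMA 1.** *Let the indices be divided into $H$ grid indices and $m-H\geqq1$ frame indices. If an admissible subspace $L'$ contains a vector $\omega^i$ satisfying* (W) *for each grid index $i$, then $\dim L'\leqq2(m-H)$.*

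*Proof.* Otherwise some nonzero $e=(\bar p,\bar s)\in L'$ vanishes at all frame indices. Normalize $\|e\|_\infty=1$, and choose a grid index $i$ with $\max\{|\bar p_i|,|\bar s_i|\}=1$. Consider $(p,s)=e+u\omega^i\in L'$, with $u$ chosen as follows.

If $|\bar p_i|\geqq1/2$, take $u=-\bar p_i$, so that $p_i=0$. If $|\bar p_i|<1/2$, then $|\bar s_i|=1$. In this case take $u=\pm1/2$ with $u\bar p_i\leqq0$, so that $|p_i|\leqq1/2\leqq|s_i|$. Either way $|u|\geqq1/2$ and $|p_i|\leqq|s_i|$.

At every other grid index $k$,

$$|s_k|-|p_k|>4|u|-2\geqq0.$$

At every frame index $k$ the vector agrees with $u\omega^i$, so $|s_k|>|p_k|$. Thus $(p,s)$ is a nonzero element of $L'\cap C_1$, a contradiction. ∎

**THEOREM C1.** *Let $r\geqq3$, $h\geqq2$, $\tau\geqq1$, and $m$ satisfy* (S). *There is a nonempty open set of pairs in $E^{m\times(m-r)}\times E^{m\times m}$ with corank $r$, margin $\tau$, and*

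$$\nu(N,M)\geqq2h^{r-1}-m.$$

*Proof.* By (O2) and Lemma 0, $L_G$ is the subspace of a pair with margin $\tau$ whose first matrix has full column rank. Nearby pairs have the same corank and margin, and $L(N,M)$ varies continuously among them. Their subspaces therefore contain vectors close to the $\omega^i$ of (O3). After rescaling to restore $p_i=1$, these vectors satisfy (W), since its inequalities are strict. Lemmas 1 and 0(iii) give $m-\nu(N,M)\leqq2(m-H)$. ∎

For (C2), the aim is to extract a small cover by wedges $W_i(1)$ from a cover by the narrower wedges $W_i(\tau)$. This is done first on one convex set. Put $\kappa=r(r+1)/2+1$.

**LEMMA 2.** *Suppose a nonempty convex set $Q\subset E^r$ is covered by the wedges $W_i(\tau)$, $i\in\mathcal I$, where $|\mathcal I|<\tau/(2\kappa)$. Then $Q$ is covered by at most $\kappa$ of the wedges $W_i(1)$, $i\in\mathcal I$.*

*Proof.* Let $\mathcal X=\operatorname{conv}\{zz^t\mid z\in Q\}$, a convex set in the $(\kappa-1)$-dimensional space of symmetric matrices. Define linear functions $\phi_i$ on that space by

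$$\phi_i(zz^t)=p_i(z)^2-s_i(z)^2.$$

Suppose some $X\in\mathcal X$ has $\phi_i(X)\leqq0$ for all $i\in\mathcal I$. By Carathéodory's theorem, $X=\sum_{l=1}^\kappa v^l(v^l)^t$, where the $v^l$ are multiples of points of $Q$ with nonnegative coefficients, not all zero. Let

$$z=\sum_{l=1}^\kappa u_lv^l,$$

with the $u_l$ independent and uniform on $[0,1]$. Almost surely $z$ is a positive multiple of a point of $Q$, and so belongs to some $W_i(\tau)$ with $i\in\mathcal I$.

Fix $i\in\mathcal I$ and put $S=\max_l|s_i(v^l)|$. From $\phi_i(X)\leqq0$ it follows that $\sum_lp_i(v^l)^2\leqq\kappa S^2$, whence $|p_i(z)|\leqq\kappa S$. If $S=0$, then $z\notin W_i(\tau)$. If $S>0$, then $z\in W_i(\tau)$ requires $|s_i(z)|<\kappa S/\tau$. Conditioning on all the $u_l$ except one for which $|s_i(v^l)|=S$ shows that this has probability at most $2\kappa/\tau$. These probabilities sum to less than one, a contradiction.

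The convex sets $\{X\in\mathcal X\mid\phi_i(X)\leqq0\}$, $i\in\mathcal I$, therefore have empty intersection. By Helly's theorem, so does a subfamily of at most $\kappa$ of them. The corresponding wedges $W_i(1)$ cover $Q$. ∎

**THEOREM C2.** *For each $r\geqq2$ there is a constant $b_r$ such that every pair with corank $r$ and margin $\tau$, $1\leqq\tau\leqq m$, satisfies*

$$\nu(N,M)\leqq b_r(m/\tau)^{r-1}.$$

*Proof.* Parametrize $L=L(N,M)$ by $z\in E^r$. The wedges are cones, so it suffices to cover the $2r$ facets of $[-1,1]^r$.

On the affine hull of one facet, the nonconstant functions among the $p_i\pm\tau s_i$ define at most $2m$ hyperplanes. Apply the cutting lemma with $T=5\kappa m/\tau$. Say that $i$ *crosses* a simplex if one of its hyperplanes meets the interior. At most $2m/T<\tau/(2\kappa)$ indices cross each simplex.

Intersect each simplex with the facet, and consider all nonempty faces $Q$ of the resulting polytopes, including the polytopes themselves. Each polytope has a number of faces bounded in terms of $r$. Over all facets there are thus $O((m/\tau)^{r-1})$ sets $Q$, with a constant depending only on $r$, and their relative interiors cover the boundary of the cube.

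Fix such a $Q$ and its simplex. If $i$ does not cross the simplex, each of $p_i\pm\tau s_i$ is nonnegative throughout it or nonpositive throughout it. On the relative interior $\operatorname{ri}Q$, each is then identically zero or of one strict sign. Since $W_i(\tau)$ is the set where their product is positive, it either contains $\operatorname{ri}Q$ or is disjoint from it.

If some $W_i(\tau)$ contains $\operatorname{ri}Q$, select that index, noting that $W_i(\tau)\subset W_i(1)$. Otherwise the noncrossing wedges, being open, are disjoint from $Q$. The crossing wedges must then cover $Q$, and Lemma 2 selects at most $\kappa$ indices whose wedges $W_i(1)$ cover $Q$.

Let $\mathcal J$ be the set of all selected indices. Then $|\mathcal J|\leqq b_r(m/\tau)^{r-1}$, and the wedges $W_i(1)$, $i\in\mathcal J$, cover $E^r\setminus\{0\}$. Define

$$L'=L+\{(p,0)\mid p_i=0\text{ for }i\in\mathcal J\}.$$

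If a sum of vectors from these two spaces lies in $C_1$, its coordinates indexed by $\mathcal J$ force the first vector to be zero. The second then vanishes too, because its $s$ part is zero. Hence the sum is direct and $L'$ is admissible, of dimension $r+m-|\mathcal J|$. Lemma 0(iii) gives $\nu(N,M)\leqq|\mathcal J|-r$. ∎

Let $\nu_r(m,\tau)$ be the largest essential rank of a pair with $m$ rows, corank $r$, and margin $\tau$. Theorems C1 and C2 locate its threshold to within one logarithm.

**THEOREM 1.** *Fix $r\geqq3$, and let $\tau=\tau(m)\geqq1$. As $m\to\infty$,*

$$\frac{\nu_r(m,\tau)}m\longrightarrow
\begin{cases}
1&\text{if }\ \tau\log m\,/\,m^{(r-2)/(r-1)}\to0,\\[2pt]
0&\text{if }\ \tau\,/\,m^{(r-2)/(r-1)}\to\infty.
\end{cases}$$

*Proof.* In the first case fix $0<\epsilon<1/2$ and take $h=\lfloor((1-\epsilon)m)^{1/(r-1)}\rfloor$. Then $H/m\to1-\epsilon$, and the last term in (S) is $O(m^{1/(r-1)}\tau\log m)=o(m)$. Theorem C1 applies for large $m$ and gives $\liminf\nu_r/m\geqq1-2\epsilon$. Since $\nu_r\leqq m$ and $\epsilon$ is arbitrary, the limit is one.

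In the second case Theorem C2, applied with margin $\min\{\tau,m\}$, gives $\nu_r=o(m)$. ∎

When the corank is unrestricted, reduction all the way to a P-matrix requires a margin of order $m$. Sufficiency follows from the standard Gaussian rounding argument [6, 10], which is included for comparison with the lower bound.

**THEOREM C3.** *If $(N,M)$ has margin $m$, then $M+NK$ is a P-matrix for some $K$.*

*Proof.* The case of corank zero is immediate. Otherwise use the functions $\phi_i$ from Lemma 2. Suppose a positive semidefinite $X$ of trace one has all $\phi_i(X)\leqq0$, and let $z$ be a centered Gaussian vector with covariance $X$.

The event $z\in W_i(m)$ says that $ms_i(z)+p_i(z)$ and $ms_i(z)-p_i(z)$ have opposite signs. It has probability zero if either variable has variance zero. Otherwise their correlation is at least

$$\frac{m^2\mathbb Es_i^2-\mathbb Ep_i^2}{m^2\mathbb Es_i^2+\mathbb Ep_i^2}\geqq\frac{m^2-1}{m^2+1}.$$

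Centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $(\arccos\rho)/\pi$. The event thus has probability at most $(2/\pi)\arctan(1/m)<1/m$. This is impossible, because $z\ne0$ almost surely and the $m$ wedges cover all nonzero vectors.

By the minimax theorem, there are now $\mu_i\geqq0$ such that $\sum_i\mu_i(p_i^2-s_i^2)$ is positive definite on $L(N,M)$. Perturb the weights to make them all positive. The form then has signature $(m,m)$ on $E^{2m}$, so $L(N,M)$ extends to an $m$-dimensional subspace on which it is positive definite. This subspace is admissible, and $\nu(N,M)=0$. ∎

The lower bound rests on showing that every translate of the chain subspace meets a very narrow cone.

**LEMMA 3.** *For every $e\in E^8$, the set $e+L_0$ meets $\Gamma_{41}$.*

*Proof.* Adding a vector of $L_0$ leaves the six forms in (O6) unchanged. It can give arbitrary values to $\alpha_3$, $\beta_3$, and any one coordinate on the hexagon. If all six forms vanish at $e$, set these three coordinates to zero. Going around the hexagon shows that all coordinates vanish, so $0\in e+L_0$.

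Otherwise choose a form of largest absolute value at $e$. Both $L_0$ and $\Gamma_{41}$ are invariant under nonzero real scalings. It may therefore be assumed that the value of this form is the sum of the absolute values of its coefficients, which is 3 or 4.

Choose $e'\in e+L_0$ in which the three coordinates occurring in the form equal the signs of their coefficients, and the unused one of $\alpha_3,\beta_3$ is zero. This is possible because prescribing two of the three coordinates determines the third. Along an edge of the hexagon, the absolute value of a coordinate of $e'$ increases by at most $4+2=6$. Every vertex is within two edges of one with value $\pm1$, so $\|e'\|_\infty\leqq13$.

Add to $e'$ fourteen times the vector in the chosen row of the table. The three coordinates in the form remain $\pm1$. All other coordinates acquire the signs shown in that row and have absolute values in $[1,41]$. By (O6), $\alpha_i$ and $\beta_i$ now have equal signs for every $i$, so the resulting vector lies in $\Gamma_{41}$. ∎

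**LEMMA 4.** *Let $R=41^{1/\lfloor m/4\rfloor}$. For every $e\in E^{2m}$, the set $e+L_1$ meets $\Gamma_R$.*

*Proof.* Let $(e_{ij},e'_{ij})$ be the coordinates of $e$ at link $j$ of chain $i$. Put $R_i=41^{1/m_i}\leqq R$. For $\rho\in[1/R_i,R_i]$, consider the equations

$$\text{(L)}\qquad\xi_{i,j-1}+e_{ij}=\rho(\xi_{ij}+e'_{ij}),\qquad j=1,\dots,m_i.$$

Eliminating the intermediate entries shows that (L) is solvable with endpoints $\alpha_i,\beta_i$ exactly when

$$\alpha_i-\rho^{m_i}\beta_i+P_i(\rho)=0,$$

where the polynomial $P_i$ depends only on $e$. Choose $\bar e_i,\bar e'_i$ such that $P_i(\rho)=\bar e_i-\rho^{m_i}\bar e'_i$ at the two points $\rho=R_i^{\pm1}$.

By Lemma 3, some $(\alpha,\beta)\in L_0$ has $(\alpha+\bar e,\beta+\bar e')\in\Gamma_{41}$. For each $i$, the affine function

$$u\mapsto\alpha_i+\bar e_i-u(\beta_i+\bar e'_i)$$

then has a zero in $[1/41,41]$, so the product of its endpoint values is nonpositive. These are also the values of $\alpha_i-\rho^{m_i}\beta_i+P_i(\rho)$ at $\rho=R_i^{\pm1}$. By the intermediate value theorem, (L) is solvable for some $\rho\in[1/R_i,R_i]$. Solving it on all four chains gives the required vector. ∎

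**THEOREM C4.** *For every $m\geqq4$ there is a pair with $n=1$ and margin*

$$\tau=\max\{1,\tfrac12\lfloor m/4\rfloor\}$$

*such that $M+NK$ is not a P-matrix for any $K$.*

*Proof.* With $R$ as in Lemma 4, put

$$\epsilon=\frac{R-1}{R+1}=\tanh\frac{\ln41}{2\lfloor m/4\rfloor}.$$

Since $\ln41<4$, it follows that $\epsilon\tau<1$. Define

$$L=\{(p/\epsilon,s)\mid(p,s)\in L_1\}.$$

By (O5), $L_1\cap C_{\epsilon\tau}=\{0\}$, so $L\cap C_\tau=\{0\}$. Since $\dim L=m-1$, Lemma 0 gives $L=L(N,M)$ for a pair with $n=1$ and margin $\tau$.

By Lemma 4, every translate of $L$ meets $C_1$. A subspace properly containing $L$ contains a translate of $L$ that misses zero, and hence is not admissible. Therefore $\nu(N,M)=1$. ∎

## 5. Examples.

The first example has positive essential rank and can be checked by hand. Let

$$N=\begin{pmatrix}1\\1\\5\\-4\end{pmatrix},\qquad
M=\begin{pmatrix}0&3&-1&-2\\-3&0&2&1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$

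The principal minors of $M$, by order and then lexicographically, are

$$0,0,1,1;\qquad9,1,2,2,1,0;\qquad12,6,6,6;\qquad0.$$

They vanish on $\{1\}$, $\{2\}$, $\{3,4\}$, and $\{1,2,3,4\}$. The corresponding minors of $M+NK$ are

$$K_1,\qquad K_2,\qquad K_3+K_4,\qquad-6(K_1+K_2+K_3+K_4),$$

which cannot all be positive. To verify (A1), use

$$\det(\Sigma M+\Delta)=\sum_J\det M_{JJ}\prod_{i\in J}\Sigma_{ii}\prod_{i\notin J}\Delta_{ii}.$$

No two of the four sets differ in just one element. The sum therefore vanishes only when a single $J$ has positive weight and is one of those four. In that case some $K$ makes $\Sigma(M+NK)+\Delta$ invertible, so the matrix in (A1) still has rank four.

The second example indicates the size of the grid family. Take $r=3$, $\tau=10$, $h=10^5$, and $m=1.1\cdot10^{10}$. Then (S) holds, and Theorem C1 gives $\nu\geqq9\cdot10^9$. The constants have not been optimized, and the interest of this family is asymptotic.

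## 6. Conclusions.

The sufficient conditions for (A1) listed in [14] all have essential rank zero. The results here show how far that list is from describing (A1). A rank deficiency of three in $N$ can make nearly every variable $x$ indispensable, on an open set of data and with a margin growing almost like $\sqrt m$. Neither a genericity assumption nor any fixed margin reduces the theory under (A1), by linear substitution, to the P-matrix case. These results concern the rank hypothesis only and make no claim about the boundedness of the homotopy zero curve.

Several quantitative questions remain. Theorem 1 leaves a factor $\log m$ between its two regimes. Above the threshold it gives essential rank $o(m)$, and whether a sublinear margin forces essential rank zero in fixed corank $r\geqq3$ is not settled here. The best constant between Theorems C3 and C4 is also undetermined.
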